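\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb E}
\newcommand{\EP}{\mathbb P}
\newcommand{\tran}{{\mathsf T}}
\newcommand{\DF}{\mathrm{DF}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\PIC}{\mathrm{PIC}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}

\begin{document}
\title{Critical Constants of the Predictive Information Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The predictive information criterion selects the rank and the row support of a multivariate regression by adding $A_1$ times the degrees of freedom and $A_2$ times a selection inflation term to the residual sum of squares. Its theory requires sufficiently large constants, and the values in use come from simulation. We determine all pairs for which the criterion satisfies an oracle inequality uniformly over designs, signals and candidate estimators. Under Gaussian noise the necessary and sufficient condition is $A_2\tanh(A_1/A_2)>2$, so a common constant must exceed $2\coth 1\approx2.626$. The same condition characterizes the scale-free form of the criterion. Under sub-Gaussian noise the valid region is again explicit, and it is strictly smaller. The proofs rest on exponential moment bounds for the leading singular values of a random matrix, and on constructions in which the union bound over row supports is asymptotically exact.
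\end{abstract}

\section{Introduction}
\label{sec:intro}
Multivariate regression in high dimensions often calls for a few factors built from a few predictors. In the model $Y=XB^*+E$, with $Y\in\mathbb R^{n\times m}$ and $X\in\mathbb R^{n\times p}$, this means choosing both the rank $r(B)$ and the number $J(B)$ of nonzero rows of the coefficient matrix. \citet{She17} proposed to do so by minimizing the predictive information criterion
\begin{equation}\label{pic}
\PIC(B)=\|Y-XB\|_F^2+\sigma^2P_A(B),\qquad P_A(B)=A_1\DF(B)+A_2\IF(B),
\end{equation}
where $P_A(0)=0$ and, with $q=r(X)$,
\[
\DF(B)=\{q\wedge J(B)+m-r(B)\}\,r(B),\qquad \IF(B)=J(B)\log\{ep/J(B)\}.
\]
For large enough constants, that paper proves an oracle inequality with no condition on $X$ or $B^*$. It improves the rate of \citet{BSW12}, and \citet{SheTran} give the matching minimax lower bound. The numerical values of $A_1$ and $A_2$, which are all that a user has to choose, are left to computer experiments. We ask for which values the oracle inequality is true.

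The answer is essentially known when only one kind of parsimony is sought. For variable selection the critical coefficient of the inflation term is $2$ \citep{FG94,BM07}. For rank selection, \citet{Giraud11} identified the minimal penalty as a squared expected Ky Fan norm of a Gaussian matrix, which is about $2\,\DF$ for square problems of small rank; see also \citet{BSW11}. One might therefore expect the condition $A_1>2$, $A_2>2$. It is not sufficient, because the search over supports finds submatrices of the noise with abnormally large leading singular values, and the rank reduction then fits exactly those directions. For joint selection we know only of sufficient conditions, such as those above and in \citet{Giraud15}, and of consistency results for other criteria \citep{Wen22}.

We obtain three characterizations. First, under Gaussian noise the oracle inequality holds if and only if
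\begin{equation}\label{tanh}
A_2\tanh(A_1/A_2)>2.
\end{equation}
Second, for sub-Gaussian noise with possibly dependent entries, the setting in which the criterion was introduced, the valid region has a different explicit boundary. Third, condition \eqref{tanh} remains necessary and sufficient for the scale-free criterion, which does not use $\sigma$. In each case the boundary itself is decided.

We use the following notation. The singular values of a matrix $Z$ are $s_1(Z)\ge s_2(Z)\ge\cdots$, and $\|Z\|_{(r)}^2=\sum_{i\le r}s_i^2(Z)$. The Frobenius and spectral norms are $\|Z\|_F$ and $\|Z\|_2$, and $Z_S$ consists of the rows indexed by $S$; for the design only, $X_\cJ$ consists of columns. We write $[p]=\{1,\ldots,p\}$ and $\mathbb O^{m\times r}=\{V\in\mathbb R^{m\times r}:V^\tran V=I\}$. The positive constants $C$ and $c$ may change from line to line.

\section{The Valid Constants}
\label{sec:main}
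\subsection{Gaussian noise}
The criterion is used to compare estimates computed from the data, for instance along a solution path. The guarantee of \citet[Section 3.1]{She17} has the following form.

\begin{definition}
A pair $A_1,A_2>0$ is valid for a class of noise distributions if there is a constant $C$ with the following property. For all $n,p,m,X,B^*,\sigma$, any noise in the class, and any family $(B_\lambda)$ of possibly data-dependent candidates, every minimizer $\hat B$ of \eqref{pic} over the family satisfies
\begin{equation}\label{oracle}
\EE\|X\hat B-XB^*\|_F^2\le C\inf_\lambda\EE\{\|XB_\lambda-XB^*\|_F^2+\sigma^2P_A(B_\lambda)\}+C\sigma^2 .
\end{equation}
\end{definition}

The family may be all of $\mathbb R^{p\times m}$, in which case $\hat B$ is a global minimizer.

\begin{theorem}\label{thm:gauss}
Let the entries of $E$ be independent $\mathcal N(0,\sigma^2)$ variables.

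(i) The pair $(A_1,A_2)$ is valid if and only if \eqref{tanh} holds.

(ii) If $A_2\tanh(A_1/A_2)<2$, there are an integer $L$ and $c>0$ such that, for $n=p=Lm$, $X=I$ and $B^*=0$, every global minimizer satisfies $\EP(\|X\hat B\|_F^2\ge c\sigma^2n)\to1$ as $m\to\infty$.
\end{theorem}

In part (ii) the right-hand side of \eqref{oracle} is $C\sigma^2$. Below the curve, then, the criterion already fails for an orthogonal design and pure noise.

The boundary can be written as $A_1=(A_2/2)\log\{(A_2+2)/(A_2-2)\}$. Its asymptotes are the two classical thresholds $A_1=2$ and $A_2=2$, and either can be approached only by sending the other constant to infinity. A common value $A_1=A_2=A$ is valid exactly when $A>2\coth1\approx2.626$. For comparison, Gaussian concentration and a union bound lead to penalties of the form $\{r^{1/2}(J^{1/2}+m^{1/2})+(2\,\IF)^{1/2}\}^2$, as in \citet{Giraud15}. For $P_A$ to dominate this expression when $r\ll J=m$, one needs $1/A_1+1/A_2\le1/2$, that is, $A\ge4$.

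\subsection{Sub-Gaussian noise}
We call $E$ sub-Gaussian with scale $\sigma$ if
\begin{equation}\label{subg}
\EE\exp\langle D,E\rangle\le\exp(\sigma^2\|D\|_F^2/2)\quad\mbox{for all matrices }D.
\end{equation}
Up to an absolute factor in $\sigma$, this is the assumption of \citet[Theorem 2]{She17}. The present normalization gives Gaussian noise its usual scale. Let $u_0\approx0.7153$ be the unique root in $(0,1)$ of $u/(1-u)+2\log(1-u)=0$.

\begin{theorem}\label{thm:subg}
(i) The pair $(A_1,A_2)$ is valid for the class \eqref{subg} if and only if $A_2>2$ and
\begin{equation}\label{subgcond}
A_1>-u^{-2}\log(1-u),\qquad u=\max\{(2/A_2)^{1/2},u_0\}.
\end{equation}

(ii) If $A_2\le2$, or if \eqref{subgcond} is strictly reversed, the conclusion of Theorem \ref{thm:gauss}(ii) holds for some sequence of noise matrices satisfying \eqref{subg}.
\end{theorem}

A common constant must now exceed $2/(1-e^{-2})^2\approx2.675$, and no value of $A_2$ compensates for $A_1\le2.455$. Table \ref{tab} compares the two boundaries. The gap has no counterpart in the usual analysis of linear models, where the chi-squared exponential moment bound for a projection of the noise holds unchanged under \eqref{subg} \citep{HKZ12}. For rank-constrained models, Gaussian noise is not least favorable.

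\begin{table}[h]
\centering
\caption{\emph{Critical values of $A_1$, rounded to three decimals}}\label{tab}
\begin{tabular}{lcccccc}
\toprule
$A_2$&2.1&2.5&3&4&6&$\to\infty$\\
\midrule
Gaussian&3.899&2.747&2.414&2.197&2.079&2\\
Sub-Gaussian&3.912&2.810&2.543&2.455&2.455&2.455\\
\bottomrule
\end{tabular}
\end{table}

\section{The Scale-free Criterion}
When $\sigma$ is unknown, \citet{She17} minimizes
\begin{equation}\label{sf}
\|Y-XB\|_F^2/\{mn-P_A(B)\}\quad\mbox{subject to}\quad P_A(B)<mn.
\end{equation}
We call a pair valid for \eqref{sf} if its minimizers satisfy \eqref{oracle} with the infimum restricted to candidates for which $P_A(B_\lambda)\le mn/2$ almost surely. The minimization itself is over all candidates with $P_A(B_\lambda)<mn$.

\begin{theorem}\label{thm:sf}
Under Gaussian noise, both parts of Theorem \ref{thm:gauss} hold for the criterion \eqref{sf}.
\end{theorem}

Ignorance of $\sigma$ therefore does not move the boundary. The earlier guarantees for \eqref{sf}, Theorem 3 of \citet{She17} and Theorem 3 of \citet{SheTran}, hold with high probability, for unspecified constants and a parsimonious $B^*$. The present bound holds in expectation and includes a bias term, so $B^*$ can be arbitrary. \citet{Giraud11} has a result of this type for rank selection alone.

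\section{How Much Noise a Selective Factor Model Can Fit}
\label{sec:noise}
Two results on random matrices explain the curves. From now on $\sigma=1$. The Gaussian and the sub-Gaussian class are each described by a pair of functions $(\psi,\alpha)$, defined for $0<b<1$ and $x>2$:
\begin{align*}
\psi_G(b)&=\log\frac{1+b}{1-b},&\alpha_G(x)&=\int_2^x(y^2-4)^{1/2}\,\mathrm dy,\\
\psi_S(b)&=\log\frac1{1-b^{1/2}},&\alpha_S(x)&=\sup_{0\le u<1}\{x^2u^2/2+\log(1-u)\}.
\end{align*}
We drop the subscript in statements that hold for both classes.

\begin{theorem}\label{thm:mgf}
Let $E$ be a $k\times l$ noise matrix from either class, $1\le r\le k\wedge l$ and $0<b<1$. Then, with $C_b$ depending only on $b$,
\[
\log\EE\exp(b\|E\|_{(r)}^2/2)\le r(k+l-r)\psi(b)/2+C_b\,r\log(k+l).
\]
\end{theorem}

The coefficient is the exact dimension $r(k+l-r)$ that appears in the criterion. Replacing it by $r(k+l)$ would lose up to a factor of two in $A_1$. For $r=1$, the Gaussian bound comes from the classical use of Slepian's lemma \citep{DS01}, and the sub-Gaussian bound is essentially that of \citet{LPC25}, whose idea of averaging \eqref{subg} over rotations we also use.

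For $X=I$ and $B^*=0$, the largest reduction in the residual sum of squares achievable with $J$ rows and rank $r$ is $R_{J,r}=\max_{|\cJ|=J}\|E_\cJ\|_{(r)}^2$.

\begin{theorem}\label{thm:lower}
Consider either class, and fix $x>2$ and $\varepsilon>0$. For every sufficiently large $r$ there are an integer $L$ with $\log L\le r\{\alpha(x)+\varepsilon\}$ and a sequence of $Lm\times m$ noise matrices in the class such that
\[
\EP\{R_{m,r}\ge(x^2-\varepsilon)mr\}\to1\qquad(m\to\infty).
\]
\end{theorem}

The two theorems match through the duality \eqref{dual} below. Thus the union bound over supports loses nothing to first order when the rank is large, although the supports overlap heavily. For a fixed number of selected vectors and $r=1$, \citet{DJPY26} find such maxima by imposing an entropy constraint on every subcollection. Here the number of selected rows is proportional to $p$, and exponentially many such constraints have to be controlled together.

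\section{Discussion}
The values recommended by \citet{She17} are $(2.4,1.8)$ for \eqref{pic} and $(2,1.8)$ for \eqref{sf}. That $A_2=1.8$ cannot be uniformly valid is already visible with one response. Our results show that raising it just above $2$ is not enough. Under Gaussian noise, $A_1=2.4$ requires $A_2$ above about $3.04$, and $A_1=2$ is not valid with any $A_2$. The choice $A_1=A_2=2.7$ is valid in all three settings.

These statements concern uniform guarantees. Smaller constants may predict better in a particular problem, and we have not determined which valid pair minimizes $C$ in \eqref{oracle}. The noise used for necessity in Theorem \ref{thm:subg} has dependent entries. For independent sub-Gaussian entries the valid region lies between our two regions, and we do not know its boundary.

\appendix
\section{Proofs of Theorems}
We first derive Theorems \ref{thm:gauss}--\ref{thm:sf} from Theorems \ref{thm:mgf} and \ref{thm:lower}, whose proofs do not depend on them. Write $\RSS(B)=\|Y-XB\|_F^2$ and $\cL(B)=\|XB-XB^*\|_F^2+P_A(B)$.

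Two concentration inequalities will be used. If $f$ is $K$-Lipschitz for the Frobenius norm, $G$ is standard Gaussian, and $U$ is uniform on $\mathbb O^{m\times r}$ with $r<m$, then
\begin{equation}\label{conc}
\EE e^{f(G)-\EE f(G)}\le e^{K^2/2},\qquad \EE e^{f(U)-\EE f(U)}\le e^{C_1K^2/(2m)},
\end{equation}
where $C_1$ is absolute; see \citet[Chapter 5]{Meckes}.

\subsection{Proofs of Theorems \ref{thm:gauss} and \ref{thm:subg}}
\label{app:main}
Let $\varphi(\beta)=\inf_{\beta\le b<1}\psi(b)/b$. The function $\psi_G(b)/b$ is increasing. The derivative of $-u^{-2}\log(1-u)$ has the sign of $v(u)=u/\{2(1-u)\}+\log(1-u)$, which is negative on $(0,u_0)$ and positive on $(u_0,1)$. Hence the condition in each theorem reads
\begin{equation}\label{cond}
A_2>2,\qquad A_1>\varphi(2/A_2).
\end{equation}

\begin{lemma}\label{lem:stoch}
Under \eqref{cond} there are constants $c\in(0,1)$ and $C$, depending only on $A_1,A_2$, and a random variable $\xi\ge0$ with $\EE\xi\le C\{1+\inf_B\cL(B)\}$, such that
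\[
2|\langle E,XB-XB^*\rangle|\le(1-c)\cL(B)+\xi\quad\mbox{for all }B.
\]
\end{lemma}

By the lemma, $c\cL(B)-\xi\le\PIC(B)-\|E\|_F^2\le2\cL(B)+\xi$ for all $B$. So $c\cL(\hat B)\le2\cL(B_\lambda)+2\xi$ for each $\lambda$. Taking expectations and using $\inf_B\cL(B)\le\EE\cL(B_\lambda)$ proves sufficiency.

For necessity, we show that for each $A_2>2$ there is $x>2$ with
\begin{equation}\label{dual}
x^2-A_2\alpha(x)=2\varphi(\beta),\qquad\beta=2/A_2.
\end{equation}
In the Gaussian case take $x=2(1-\beta^2)^{-1/2}$; integration gives $\alpha_G(x)=\beta x^2/2-\psi_G(\beta)$. In the sub-Gaussian case take $x^2=1/\{u(1-u)\}$ with $u$ as in \eqref{subgcond}. The function defining $\alpha_S(x)$ has local maxima only at $0$ and $u$, so $\alpha_S(x)=x^2u^2/2+\log(1-u)=v(u)\ge0$. This gives \eqref{dual} both when $u^2=\beta$ and when $v(u)=0$.

Suppose that \eqref{cond} fails. By \eqref{dual}, there is $x>2$ with
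\[
\gamma=x^2-A_2\alpha(x)-2A_1\ge0,
\]
and $\gamma>0$ under the hypothesis of part (ii). If $A_2\le2$, this follows by applying \eqref{dual} at a value slightly above $2$, since $\alpha\ge0$ and $\varphi(\beta)\to\infty$ as $\beta\to1$.

Fix $\varepsilon\in(0,1)$, take $r\ge1/\varepsilon$, $L$ and $E$ from Theorem \ref{thm:lower}, and let $X=I$, $B^*=0$. Let $\tilde B$ be the rank-$r$ truncated singular value decomposition of the rows attaining $R_{m,r}$, with zeros elsewhere. Then $\|\tilde B\|_F^2=R_{m,r}$ and $P_A(\tilde B)\le2A_1mr+A_2m\log(eL)$. With probability tending to one,
\begin{equation}\label{overfit}
\|\tilde B\|_F^2\ge3mr,\qquad\PIC(\tilde B)-\|E\|_F^2\le(C_0\varepsilon-\gamma)mr,
\end{equation}
where $C_0=1+2A_2$.

Let $B'$ have one nonzero entry, in a fixed position, equal to $(2C_0\varepsilon mr)^{1/2}$. Entries of $E$ have second moment at most one, so
\[
\PIC(B')-\|E\|_F^2\ge2C_0\varepsilon mr-O_P(m^{1/2}).
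\]
From the family $\{\tilde B,B'\}$ the criterion therefore selects $\tilde B$ with probability tending to one, and its risk is at least $2mr$ for large $m$. On the other hand,
\[
\cL(B')=2C_0\varepsilon mr+A_1m+A_2\log(eLm)\le(2C_0+2A_1)\varepsilon mr
\]
for large $m$. Since $\varepsilon$ is arbitrary, \eqref{oracle} fails for every $C$. This proves (i).

For (ii), choose $\varepsilon\le\gamma/(2C_0)$. Multiplication by a nonzero scalar does not change $P_A$, so a global minimizer satisfies $\langle E,\hat B\rangle=\|\hat B\|_F^2$. On the event \eqref{overfit},
\[
\|\hat B\|_F^2=\|E\|_F^2-\RSS(\hat B)\ge\|E\|_F^2-\PIC(\tilde B)\ge\gamma mr/2=\{\gamma r/(2L)\}n.
\]

\subsection{Proof of Theorem \ref{thm:sf}}
Assume \eqref{tanh} and put $N=mn$. Fix a candidate with $P_A(B_\lambda)\le N/2$, and let $s^2$ be its value of \eqref{sf}. Optimality of $\hat B$ gives
\[
\RSS(\hat B)+s^2P_A(\hat B)\le Ns^2=\RSS(B_\lambda)+s^2P_A(B_\lambda).
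\]
By Lemma \ref{lem:stoch}, $|\RSS(B_\lambda)-\|E\|_F^2|\le T$ with $T=2\cL(B_\lambda)+\xi$, and
\[
\RSS(\hat B)\ge\|E\|_F^2+c\|X\hat B-XB^*\|_F^2-(1-c)P_A(\hat B)-\xi.
\]
Since $P_A(\hat B)<N$, it follows that
\[
c\|X\hat B-XB^*\|_F^2\le\xi+T+s^2P_A(B_\lambda)+N(1-c-s^2)_+.
\]
From $\RSS(B_\lambda)\le Ns^2\le2\RSS(B_\lambda)$ we get
\begin{align*}
s^2P_A(B_\lambda)&\le4P_A(B_\lambda)+T+(\|E\|_F^2-2N)_+,\\
N(1-c-s^2)_+&\le T+\{(1-c)N-\|E\|_F^2\}_+.
\end{align*}
As $\|E\|_F^2\sim\chi^2_N$, the last terms of both lines have expectations bounded uniformly in $N$. This proves \eqref{oracle}.

In the examples of Section \ref{app:main}, $N=Lm^2$. For $B\in\{\tilde B,B'\}$ we have $P_A(B)=O(m)$ and $\RSS(B)/N\to1$ in probability. Thus $N$ times the criterion \eqref{sf} equals
\[
\RSS(B)+P_A(B)\RSS(B)/\{N-P_A(B)\}=\PIC(B)+o_P(m),
\]
and $\tilde B$ is still preferred to $B'$ with probability tending to one. A global minimizer satisfies $\langle E,\hat B\rangle=\|\hat B\|_F^2$ and $\RSS(\hat B)\le\PIC(\tilde B)+o_P(m)$. Both negative conclusions follow as before.

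\subsection{Proof of Theorem \ref{thm:mgf}}
Assume $k\le l$, and put $k_i=k-i+1$, $l_i=l-i+1$. Then
\begin{equation}\label{dimsum}
\sum_{i\le r}(k_i+l_i)=r(k+l-r)+r.
\end{equation}

\emph{Gaussian noise.} Denote the expectation by $Z(k,l,r)$. The ordered singular values have density proportional to
\begin{equation}\label{dens}
\prod_is_i^{l-k}e^{-s_i^2/2}\prod_{i<j}(s_i^2-s_j^2)_+.
\end{equation}
Each factor is log-supermodular, so the singular values are associated: increasing functions of them have nonnegative covariance \citep{DH78,KR80}. Given $s_1$, the law of $(s_2,\ldots,s_k)$ is that for a $(k-1)\times(l-1)$ Gaussian matrix, reweighted by the decreasing function $\prod_{j\ge2}(s_1^2-s_j^2)_+$. Such a reweighting cannot increase the mean of an increasing function. Hence $Z(k,l,r)\le Z(k,l,1)Z(k-1,l-1,r-1)$, and
\[
Z(k,l,r)\le\prod_{i\le r}Z(k_i,l_i,1).
\]

Let $z\in\mathbb R$, $g\in\mathbb R^k$ and $h\in\mathbb R^l$ be standard Gaussian, independent of each other and of $E$. The processes $u^\tran Ev+z$ and $u^\tran g+v^\tran h$, indexed by unit vectors, have equal variances. The covariance of the first exceeds that of the second by $(1-u^\tran u')(1-v^\tran v')\ge0$. By Slepian's lemma, $s_1(E)+z$ is stochastically smaller than $\|g\|_2+\|h\|_2$, whose square is at most $2(\|g\|_2^2+\|h\|_2^2)$. Take $t=b/(1+b)$. For $s\ge0$,
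\[
2\,\EE e^{t(s+z)_+^2/2}\ge\EE e^{t(s+z)^2/2}=(1-t)^{-1/2}e^{bs^2/2}.
\]
Therefore $Z(k,l,1)\le2(1-2t)^{-(k+l)/2}=2\exp\{(k+l)\psi_G(b)/2\}$. Now apply \eqref{dimsum}.

\emph{Sub-Gaussian noise.} Let $w$ and $y$ be the decreasing vectors of eigenvalues of $DD^\tran$ and $EE^\tran$, and let $(a)_j=a(a+1)\cdots(a+j-1)$. Integration over two Haar orthogonal matrices has the zonal expansion
\begin{equation}\label{zonal}
\iint e^{\langle O_1DO_2,E\rangle}\,\mathrm dO_1\mathrm dO_2
=\sum_\kappa\frac{Z_\kappa(w)Z_\kappa(y)}{4^{|\kappa|}h_\kappa h'_\kappa\prod_i(k_i/2)_{\kappa_i}(l_i/2)_{\kappa_i}}.
\end{equation}
The sum is over partitions with at most $k$ parts. Here $h_\kappa=\prod(2a+\ell+1)$ and $h'_\kappa=\prod(2a+\ell+2)$ are products over the boxes of $\kappa$, with arm length $a$ and leg length $\ell$. The zonal polynomial $Z_\kappa$ has nonnegative coefficients, and the coefficient of $y^\kappa=\prod_iy_i^{\kappa_i}$ is $h_\kappa$. Formula \eqref{zonal} combines Theorems 7.2.5 and 7.4.1 of \citet{Muirhead} with the normalizations $C_\kappa=2^{|\kappa|}|\kappa|!\,Z_\kappa/(h_\kappa h'_\kappa)$ and $Z_\kappa(1,\ldots,1)=2^{|\kappa|}\prod_i(k_i/2)_{\kappa_i}$; see \citet[Sections VI.10, VII.2]{Macdonald}.

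Fix $\kappa$ with at most $r$ parts and choose $D$ with $w_i=2\kappa_i$. By \eqref{subg}, the expectation of \eqref{zonal} is at most $e^{|\kappa|}$. Keep only the term $\kappa$, and only its leading monomials. Since $(2a+\ell+1)/(2a+\ell+2)\ge(a+1)/(a+2)$, we have $h_\kappa/h'_\kappa\ge\prod_i(\kappa_i+1)^{-1}$. With $a_i=(k_i+l_i)/4$, this yields
\[
\EE y^\kappa\le\prod_{i\le r}(\kappa_i+1)(2e/\kappa_i)^{\kappa_i}(k_i/2)_{\kappa_i}(l_i/2)_{\kappa_i}
\le\prod_{i\le r}\frac{e(\kappa_i+1)^22^{\kappa_i}(a_i)_{\kappa_i}^2}{\kappa_i!},
\]
where we used $(e/j)^j\le e(j+1)/j!$, the left-hand side being $1$ at $j=0$.

Expand $\exp(b\sum_{i\le r}y_i/2)$ in monomials. Sorting the exponents decreasingly can only increase a monomial. With $t=b^{1/2}$, therefore,
\begin{align*}
\EE e^{b\|E\|_{(r)}^2/2}&\le r!\sum_\kappa\frac{(b/2)^{|\kappa|}\EE y^\kappa}{\prod_i\kappa_i!}
\le r!\,e^r\prod_{i\le r}\Big\{\sum_{j\ge0}(j+1)\frac{(a_i)_j}{j!}t^j\Big\}^2\\
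&=r!\,e^r\prod_{i\le r}(1-t)^{-2a_i}\Big(1+\frac{a_it}{1-t}\Big)^2,
\end{align*}
where $\kappa$ ranges over partitions with at most $r$ parts. Taking logarithms and using \eqref{dimsum} completes the proof.

\subsection{Proof of Theorem \ref{thm:lower}}
Split the $Lm$ rows into $m$ blocks of size $L$. Each $\omega\in[L]^m$ picks one row per block and defines an $m\times m$ submatrix $E_\omega$. Limits are taken as $m\to\infty$ with $r$ fixed.

\emph{Gaussian noise.} We plant a submatrix with $r$ large singular values and show that the resulting law is close to that of pure noise. Let $\theta>1$ satisfy $\theta+1/\theta=x$, and set
\[
M=\theta m^{1/2}UV^\tran+G,
\]
where $U,V$ are uniform on $\mathbb O^{m\times r}$, $G$ is standard Gaussian, and all three are independent. For $S\subset[m]$, the density of $M_S$ with respect to the standard Gaussian law is
\begin{equation}\label{hS}
h_S(Z)=\EE_{U,V}\exp\{\theta m^{1/2}\langle Z,U_SV^\tran\rangle-\theta^2m\|U_S\|_F^2/2\}.
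\end{equation}
Write $h=h_{[m]}$, $h_\emptyset=1$, and $K_j=\EE\log h_S(M_S)$ for $|S|=j$.

\begin{lemma}\label{lem:kl}
We have $\EE\|M\|_{(r)}=\{x+o(1)\}(mr)^{1/2}$ and $K_m\le mr\alpha_G(x)+o(m)$.
\end{lemma}

Take $L=\lfloor e^{r\alpha_G(x)}\rfloor+1$, which obeys the required bound for large $r$. The rows of $M$ are exchangeable, so by the inequality of \citet{Han78} the differential entropy per row of $M_{[j]}$ is nonincreasing in $j$. Equivalently, $K_j/j$ is nondecreasing. Lemma \ref{lem:kl} then gives $K_j\le j\log L$ for all $j\le m$, once $m$ is large.

By \eqref{hS}, $\log h_S$ is $\theta(mr)^{1/2}$-Lipschitz and invariant under right multiplication by orthogonal matrices. Given $V$, the variable $\log h_S(M_S)$ thus has mean $K_{|S|}$, and is $\theta(mr)^{1/2}$-Lipschitz in $G$ and $\theta^2mr^{1/2}$-Lipschitz in $U$. By \eqref{conc} it is sub-Gaussian about its mean with squared scale $Cmr$, where $C$ depends only on $x$. The maximal inequality for $2^m$ such variables gives
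\begin{equation}\label{maxS}
\EE\max_S\{\log h_S(M_S)-|S|\log L\}\le Cmr^{1/2}.
\end{equation}

Let $\EP_0$ be the standard Gaussian law of $E$. Under $\EP_1$, choose $\omega$ uniformly and replace $E_\omega$ by an independent $M$. The likelihood ratio is $\rho=L^{-m}\sum_{\omega'}h(E_{\omega'})$. If $\omega'$ agrees with $\omega$ exactly on $S$, then $\EE_1\{h(E_{\omega'})\mid\omega,M\}=h_S(M_S)$, and there are at most $L^{m-|S|}$ such $\omega'$. As in soft-covering arguments for multiple-access channels \citep{Steinberg98}, Jensen's inequality and \eqref{maxS} give
\[
\EE_1\log\rho\le\EE\log\sum_SL^{-|S|}h_S(M_S)\le m\log2+Cmr^{1/2}.
\]
The function $F(E)=\max_\omega\|E_\omega\|_{(r)}$ is $1$-Lipschitz. The variational formula for relative entropy and \eqref{conc} imply $\EE_1F-\EE_0F\le(2\EE_1\log\rho)^{1/2}$. Since $\EE_1F\ge\EE\|M\|_{(r)}$,
\[
\EE_0F\ge(mr)^{1/2}\{x-Cr^{-1/4}-o(1)\}.
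\]
Under $\EP_0$ the variance of $F$ is at most one, and $R_{m,r}\ge F^2$. The assertion follows for large $r$.

\emph{Sub-Gaussian noise.} Here the noise is itself a randomly located matrix of rank $r$. The work lies in verifying \eqref{subg} for every $D$. Write $\alpha=\alpha_S(x)$.

\begin{lemma}\label{lem:spike}
Fix $\varepsilon>0$. For all sufficiently large $r$ and all $m\ge m_0(r,x,\varepsilon)$, there is a random $m\times m$ matrix $M$ of rank $r$, with $\|M\|_F^2=x^2mr$, such that for every $S\subset[m]$ and $D\in\mathbb R^{|S|\times m}$,
\begin{align}
\log\EE e^{\langle D,M_S\rangle}&\le C_1x^2\|D\|_F^2/2,\label{crude}\\
\log\EE e^{\langle D,M_S\rangle}&\le(1+\varepsilon)\|D\|_F^2/2+|S|r(\alpha+\varepsilon).\label{fine}
\end{align}
\end{lemma}

Let $\omega$ be uniform and independent of $M$, and let $E^0$ have $E^0_\omega=M$ and all other rows zero. Put $K=C_1x^2/(2\varepsilon^2)$, $\delta=1/(2K)$ and $L=\lceil e^{r(\alpha+2\varepsilon)}\rceil$. For large $r$,
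\[
L\ge3e^{r(\alpha+\varepsilon)}/\delta,\qquad L\ge2e^K.
\]
Given $D\in\mathbb R^{Lm\times m}$, let $d_{ji}$ be row $i$ of block $j$, and $w_j=\sum_i\|d_{ji}\|_2^2$. Call a row heavy if $\|d_{ji}\|_2^2>\max(1,\delta w_j)$. Each block has at most $1/\delta$ heavy rows. Write $D=D'+D''$, where $D'$ retains the heavy rows.

Given $\omega$, apply \eqref{fine} to the set of blocks in which $\omega$ picks a heavy row. Averaging over $\omega$,
\[
\EE e^{\langle D',E^0\rangle}\le\prod_{j:w_j>1}\Big\{1+\frac13e^{(1+\varepsilon)w_j/2}\Big\}\le e^{(1+\varepsilon)\|D\|_F^2/2},
\]
because $e^{1/2}>3/2$. For the other rows, \eqref{crude} gives
\[
\EE e^{\langle D'',E^0\rangle/\varepsilon}\le\prod_j\frac1L\sum_ie^{K\|d''_{ji}\|_2^2}.
\]
If $\delta w_j\ge1$, factor $j$ is at most $e^{K\delta w_j}=e^{w_j/2}$. Otherwise all $\|d''_{ji}\|_2\le1$, and by convexity the factor is at most $1+e^Kw_j/L\le e^{w_j/2}$. H\"older's inequality with weights $1/(1+\varepsilon)$ and $\varepsilon/(1+\varepsilon)$ now yields
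\[
\EE e^{\langle D,E^0\rangle/(1+\varepsilon)}\le e^{(1+\varepsilon)\|D\|_F^2/2}.
\]
Thus $E=(1+\varepsilon)^{-3/2}E^0$ satisfies \eqref{subg}, and $R_{m,r}=(1+\varepsilon)^{-3}x^2mr$. Starting from a smaller $\varepsilon$ gives the statement.

\section{Proofs of Lemmas}
\subsection{Proof of Lemma \ref{lem:stoch}}
\begin{proof}
The case $X=0$ is trivial. By \eqref{cond} and continuity, there are $b\in(0,1)$ and $\delta,\varepsilon>0$ such that
\[
bA_2/(1+\delta)^2\ge2+2\varepsilon,\qquad bA_1/(1+\delta)^2\ge\psi(b)+4\varepsilon.
\]
Fix a nonrandom $B_0$ with $\cL(B_0)\le\inf_B\cL(B)+1$. Let $P$ and $\Pi_\cJ$ be the projections onto the column spaces of $XB_0$ and $(I-P)X_\cJ$. Following \citet[Lemma 3]{Giraud11}, split $\Delta=XB-XB_0$ into $P\Delta$ and $(I-P)\Delta=(I-P)XB$. If $B$ has row support $\cJ$ and rank $r$, the second part has rank at most $r$ and columns in the range of $\Pi_\cJ$. Hence
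\begin{equation}\label{split}
\langle E,\Delta\rangle^2\le\|\Delta\|_F^2\,(\|PE\|_F^2+\|\Pi_\cJ E\|_{(r)}^2).
\end{equation}
If $r>q$, replacing $r$ by $q$ leaves the last norm unchanged and does not increase $\DF$, since $(q+m-r)r-qm=(r-q)(m-r)\ge0$. Regard $P_A$ as a function of $J=|\cJ|$ and $r$, and define
\[
W=\max_{\cJ\ne\emptyset}\ \max_{1\le r\le q\wedge J\wedge m}\{\|\Pi_\cJ E\|_{(r)}^2-P_A(J,r)/(1+\delta)^2\}_+.
\]
Then \eqref{split} gives, for all $B$,
\begin{equation}\label{split2}
2|\langle E,\Delta\rangle|\le\frac{\|\Delta\|_F^2+P_A(B)}{1+\delta}+(1+\delta)(\|PE\|_F^2+W).
\end{equation}

With $k=q\wedge J$, the range of $\Pi_\cJ$ lies in that of some $Q\in\mathbb O^{n\times k}$, and $Q^\tran E$ belongs to the same noise class as $E$. Because $\DF\ge r(k+m)/2$, we have $C_br\log(k+m)\le\varepsilon\DF+C$. Theorem \ref{thm:mgf} and $\binom pJ\le e^{\IF}$ therefore give
\[
\EE e^{bW/2}\le1+C\sum_{J,r}\binom pJe^{-\varepsilon\DF-(1+\varepsilon)\IF}\le1+C\sum_{J,r\ge1}e^{-\varepsilon(r+J)}\le C.
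\]
So $\EE W\le C$. Also $\EE\|PE\|_F^2\le m\,r(XB_0)\le\DF(B_0)$ and $2\EE|\langle E,XB_0-XB^*\rangle|\le1+\cL(B_0)$. Finally, insert
\[
\|\Delta\|_F^2\le(1+\delta/2)\|XB-XB^*\|_F^2+(1+2/\delta)\cL(B_0)
\]
in \eqref{split2}. The lemma follows with $1-c=(1+\delta/2)/(1+\delta)$, collecting in $\xi$ the terms that do not depend on $B$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:kl}}
\begin{proof}
Let $\mu$ be the quarter-circle law, with density $(4-y^2)^{1/2}/\pi$ on $[0,2]$. Put $t_i=x$ for $i\le r$, and define $t_i\in[0,2]$ by $\mu[t_i,2]=i/m$ for $i>r$. For an $m\times m$ matrix let $d(Z)=\max_i|m^{-1/2}s_i(Z)-t_i|$.

The $r$ leading singular values of $m^{-1/2}M$ converge in probability to $\theta+1/\theta=x$ \citep[Section 3.1]{BGN12}. The others are uniformly within $o_P(1)$ of the $t_i$, by interlacing, the quarter-circle law and $m^{-1/2}\|G\|_2\to2$. Since $\EE\|M\|_2^2=O(m)$, we obtain $\EE d(M)\to0$. This proves the first assertion.

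Next we show that, for every $\varepsilon\in(0,x-2)$,
\begin{equation}\label{ldp}
\EP\{d(G)\le\varepsilon\}\ge\exp\{-mr\alpha_G(x)-o(m)\}.
\end{equation}
Let $f_m$ be the normalized density \eqref{dens} for $k=l=m$. Its normalizing constant \citep[Corollary 3.2.19]{Muirhead} gives
\[
f_m(s)=f_{m-r}(s_{r+1},\ldots,s_m)\prod_{i\le r}\Big\{c_{m-i+1}e^{-s_i^2/2}\prod_{j>i}(s_i^2-s_j^2)_+\Big\},
\]
where $c_j=2^{3/2-j}\pi^{1/2}/\Gamma(j/2)^2$, so that $\log c_{m-i+1}=m-m\log m+o(m)$. Restrict $x_i=m^{-1/2}s_i$, $i\le r$, to fixed, ordered, disjoint closed subintervals of $[x-\varepsilon,x]$ of positive length. Restrict the remaining $m^{-1/2}s_j$ to within $o(1)$ of $t_j$, with the tolerance decreasing so slowly that this set has $f_{m-r}$-probability tending to one. Uniformly on this region, the logarithm of factor $i$ is
\[
m\Big\{1-x_i^2/2+\int\log(x_i^2-y^2)\,\mu(\mathrm dy)\Big\}+o(m)=-m\alpha_G(x_i)+o(m).
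\]
Indeed, the expression in braces vanishes at $x_i=2$ and has derivative $-(x_i^2-4)^{1/2}$. As $\alpha_G$ is increasing, \eqref{ldp} follows.

The function $h$ depends only on singular values, and $|\langle Z-Z',UV^\tran\rangle|\le r\|Z-Z'\|_2$. If $h_0$ is its value at the singular values $m^{1/2}t_i$, then $|\log h(Z)-\log h_0|\le\theta mr\,d(Z)$. From $\EE h(G)=1$ and \eqref{ldp},
\[
\log h_0\le mr\alpha_G(x)+\theta mr\varepsilon+o(m).
\]
Finally $K_m\le\log h_0+\theta mr\,\EE d(M)$, and $\varepsilon$ is arbitrary.
\end{proof}

\subsection{Proof of Lemma \ref{lem:spike}}
\begin{proof}
Let $U,V$ be independent and uniform on $\mathbb O^{m\times r}$. For symmetric $H$ with $\|H\|_F=1$, the function $\mathrm{tr}(HU_S^\tran U_S)$ is $2$-Lipschitz in $U$. By \eqref{conc} and a $1/2$-net of such $H$,
\[
\EP\{\|U_S^\tran U_S-(|S|/m)I\|_F>t\}\le5^{r^2}e^{-cmt^2}.
\]
There are at most $(e/\eta)^{\eta m}$ sets with $|S|\le\eta m$. So, for an absolute constant $C_2$ and each fixed $\eta\in(0,1]$, with probability tending to one,
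\begin{equation}\label{flat}
\max_{|S|\le\eta m}\|U_S^\tran U_S-(|S|/m)I\|_F\le C_2\{\eta\log(e/\eta)\}^{1/2}.
\end{equation}
Choose $\eta$, depending only on $x$, with $\eta+C_2\{\eta\log(e/\eta)\}^{1/2}\le1/(C_1x^2)$. Let $\mathcal G$ be the event that \eqref{flat} holds both for this value and for $\eta=1$; then $\EP(\mathcal G)\ge1/2$ for large $m$. Let $M$ have the law of $xm^{1/2}UV^\tran$ conditional on $\mathcal G$.

Integrating over $V$ with \eqref{conc} gives
\[
\log\EE(e^{\langle D,M_S\rangle}\mid U)\le C_1x^2\|U_S\|_2^2\|D\|_F^2/2.
\]
This proves \eqref{crude}, and also \eqref{fine} when $|S|\le\eta m$.

Now let $j=|S|>\eta m$, and work under the unconditional law. The polar factor $\bar U=U_S(U_S^\tran U_S)^{-1/2}$ is uniform on $\mathbb O^{j\times r}$ and independent of $V$. Put $T=xj^{1/2}\bar UV^\tran$. On $\mathcal G$, the inequality $|a^{1/2}-a_0^{1/2}|\le|a-a_0|/a_0^{1/2}$, applied to the eigenvalues of $U_S^\tran U_S$ with $a_0=j/m$, gives
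\[
\|xm^{1/2}U_SV^\tran-T\|_F\le xC_2(m/\eta)^{1/2}.
\]
Let $k=\lceil m^{1/2}\rceil$, and let $P,Q$ project onto $k$ leading left and right singular vectors of $D$. Then $\|D-PDQ\|_2\le k^{-1/2}\|D\|_F$, while the nuclear norm of $T$ is at most $xrm^{1/2}$. Once $k\ge r^2$, there is therefore a constant $C_3$, depending only on $x$, such that on $\mathcal G$
\begin{align}
\langle D,xm^{1/2}U_SV^\tran\rangle&\le\langle D,PTQ\rangle+C_3m^{1/2}\|D\|_F\notag\\
&\le(1+\varepsilon)\|D\|_F^2/2+\|PTQ\|_F^2/2+C_3^2m/(2\varepsilon).\label{reduce}
\end{align}

Set $H_1=\bar U^\tran P\bar U$ and $H_2=V^\tran QV$, whose eigenvalues lie in $[0,1)$ almost surely. Then
\[
\|PTQ\|_F^2=x^2j\,\mathrm{tr}(H_1H_2)\le x^2j\,\mathrm{tr}(H_1^2+H_2^2)/2.
\]
Apply $x^2u^2/2\le\alpha-\log(1-u)$ to these eigenvalues. With $j'=j-k-r$,
\[
\|PTQ\|_F^2/2\le jr\alpha-(j'/2)\log\{\det(I-H_1)\det(I-H_2)\}+x^2r(k+r)/2.
\]
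The two determinants are independent Wilks statistics. Each is distributed as a product of $r$ independent beta variables with parameters $a=(N-k-i+1)/2$ and $k/2$, $i\le r$, where $N=j$ or $N=m$, respectively \citep[Section 10.5]{Muirhead}. As $a-j'/2\ge1/2$, the moment of order $-j'/2$ of each beta variable is
\[
\frac{\Gamma(a+k/2)}{\Gamma(a)}\,\frac{\Gamma(a-j'/2)}{\Gamma(a-j'/2+k/2)}\le3m^{k/2}=e^{o(m)}.
\]
Hence $\log\EE\exp(\|PTQ\|_F^2/2)\le jr\alpha+o(m)$, uniformly in $S$ and $D$. Conditioning on $\mathcal G$ costs at most a factor of two, so \eqref{reduce} yields
\[
\log\EE e^{\langle D,M_S\rangle}\le(1+\varepsilon)\|D\|_F^2/2+jr\alpha+C_3^2m/(2\varepsilon)+o(m).
\]
If $r\ge C_3^2/(\eta\varepsilon^2)$, the last two terms sum to at most $jr\varepsilon$ for large $m$. This proves \eqref{fine}.
\end{proof}

\end{document}
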